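# THE LOCAL RATE OF THE REGULARIZED SCF ITERATION WITH EXACT HESSIAN AND EXACT SUBPROBLEM SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized self-consistent field (SCF) method of Wen, Milzarek, Ulbrich and Zhang minimizes the second-order Taylor model of the Kohn-Sham energy under the orthogonality constraints. We ask whether it converges like Newton's method when this subproblem is solved exactly, and show that in general it does not. We work with complex orbitals near a ground state that is nondegenerate for both the energy and its Taylor model. A spectral gap and a positive definite interaction kernel suffice. For quadratic regularization with weight $\omega$ times the residual, we find an explicit threshold $\omega_c$. Convergence is quadratic for fixed $\omega>\omega_c$, while for $\omega<\omega_c$ an open cone of errors is reduced by at most a constant factor in one step. In the limit of weak regularization, the worst-case linear rate is exactly a singular value $\theta$ taken over the positive semidefinite cone, and the iteration is unstable if $\theta>1$. A three-point model realizes every $\theta>0$. In one instance, the adaptive method converges only linearly while rating every step as very successful. One additional penalty term restores quadratic convergence.

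**Key words.** Kohn-Sham total energy minimization, orthogonality constraints, regularized SCF, unitary invariance, local convergence rate

**AMS subject classifications.** 15A18, 65K10, 65F15, 90C26, 90C30

## 1. Introduction.

The SCF iteration for the Kohn-Sham (KS) energy uses only one of the two terms in the Hessian, and it can converge slowly or diverge. Wen, Milzarek, Ulbrich and Zhang [12] restored the missing term. Their method minimizes the regularized Euclidean Taylor model over the Stiefel manifold itself, rather than over a tangent space. They proved global convergence to stationarity and observed superlinear convergence, which became quadratic when the inner tolerance was tightened. The construction was later applied to Bose-Einstein condensates [13] and to general manifolds [8].

The available local theory does not cover the KS problem. Superlinear convergence is proved in [7, Theorem 6], building on [8], when the Riemannian Hessian is positive definite. The KS energy is invariant under unitary mixing of the orbitals, so this hypothesis always fails. Newton methods on the Grassmann manifold [1, 6] remove the invariance, but they solve a different subproblem. For models posed on a linear or tangent space, cubic regularization converges quadratically to non-isolated minimizers under an error bound [9, 14]. The closest negative result is due to Rebjock and Boumal [9, 10]. They show that an exact trust-region solver can fail near such minimizers, because it follows slightly negative Hessian eigenvalues.

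In this paper, we determine the local rate of the method of [12] when its subproblem is solved exactly. The obstruction we find comes from keeping the curved constraint in the subproblem. The Taylor model is not unitarily invariant and does not conserve charge. At residual $r$, rotating the orbitals by an angle of order $\sqrt r$ changes the model by order $r^2$, which is as much as the whole Newton step gains. The rescaled subproblems therefore converge to a problem over the positive semidefinite cone, instead of to Newton's equation. Under the nondegeneracy conditions of Assumption 2.1, this leads to three results.

1. With quadratic regularization $\tau=\omega r$, a quadratic one-step estimate holds above an explicit constant $\omega_c$ and fails below it. Cubic regularization with a bounded weight $\tau$ gives a new residual of order $r^2/\tau^2$.
2. Under weak regularization, the worst-case rate is an explicit constant $\theta$. If the relative weight $\omega_k$ tends to zero, every convergent run is either two-step superlinear or linear with one of finitely many rates.
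3. When a related constant $\kappa$ is small, the ratio test of [12] cannot detect the loss. A penalty on $X^*Z-I$ prevents it.

The negative results also hold for second-order stationary points that do not increase the model, provided the regularization is quadratic and the limit problem is convex. They do not contradict the experiments in [12], whose inner solver stops at an iteration limit or at an approximate first-order point.

Section 2 describes the method and our assumption. Section 3 derives the limit subproblem, and Section 4 gives the convergence theory. Section 5 solves an example in closed form.

**1.1. Notation.** Let $\mathcal M=\{X\in\mathbb C^{n\times p}:X^*X=I\}$ with $1\le p<n$. We write $\langle A,B\rangle=\Re\,\mathrm{tr}(A^*B)$, with norm $\|\cdot\|$. The Hermitian $p\times p$ matrices form the space $\mathbb S$, with positive semidefinite cone $\mathbb S_+$. The operator $\mathrm{diag}$ extracts a diagonal, $\mathrm{Diag}$ builds a diagonal matrix, and $\mathbf 1$ is the vector of ones. We set $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

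## 2. Background and Motivation.

**2.1. The Regularized Subproblem.** The discretized KS energy has the form
$$E(X)=\tfrac12\mathrm{tr}(X^*H_0X)+\tfrac12F(\rho(X)),\qquad \rho(X)=\mathrm{diag}(XX^*).$$
Here $H_0$ is Hermitian, and $F(\rho)=\frac12\rho^\top L^\dagger\rho+\mathbf 1^\top\epsilon_{xc}(\rho)$ collects the Hartree and exchange-correlation terms. Define
$$H(X)=H_0+\mathrm{Diag}(\nabla F(\rho(X))),\quad J(X)=\nabla^2F(\rho(X)),\quad r(X)=\|(I-XX^*)H(X)X\|.$$
For a trial point $Z$, put $S=Z-X$ and $d=2\Re\,\mathrm{diag}(SX^*)$. The second-order Taylor polynomial of $E(Z)-E(X)$ is
$$m_X(Z)=\tfrac12\mathrm{tr}(Z^*H(X)Z)-\tfrac12\mathrm{tr}(X^*H(X)X)+\tfrac14d^\top J(X)d.\tag{2.1}$$
The subproblem [12, (3.6)–(3.7)] is
$$\min_{Z\in\mathcal M}\ m_X(Z)+\frac\tau\nu\|Z-X\|^\nu,\qquad \nu\in\{2,3\}.\tag{2.2}$$
We measure the regularization by the number $\omega\ge0$ in
$$\tau=\omega\,r(X)^{2-\nu/2}.$$

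The adaptive method computes the ratio $\varrho$ of $E(Z)-E(X)$ to the objective value in (2.2). It accepts $Z$ if $\varrho\ge\eta_1$, and it may then keep the regularization parameter unchanged. If $\varrho>\eta_2$, the step is *very successful* and the parameter may not increase. The quadratically regularized implementation in [12] uses $\eta_1=0.01$ and $\eta_2=0.9$, and applies the update rule to $10\omega$.

**2.2. Our Motivation.** For $X,Z\in\mathcal M$, set
$$M:=S^*S=2I-X^*Z-Z^*X\in\mathbb S_+ .$$
Then
$$\mathbf 1^\top d=-\mathrm{tr}\,M=-\|S\|^2.\tag{2.3}$$
Thus the linearized density loses charge. If $Z=XQ$ with $Q$ unitary, the true density is unchanged, but $d=-\mathrm{diag}(XMX^*)$. An exact solver can use $Q$ to remove charge wherever the Newton step would raise the potential. This partly cancels the Hessian term that was added to SCF.

**2.3. Nondegeneracy.** Let $X_*$ minimize $E$ on $\mathcal M$, and let $F$ be $C^3$ near $\rho_*=\rho(X_*)$. Put $H_*=H(X_*)$ and $J=J(X_*)$, and let $[X_*,X_\perp]$ be unitary. For $\zeta$ in the real vector space $\mathcal T=\mathbb C^{(n-p)\times p}$ and $M\in\mathbb S$, define
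$$\mathcal A\zeta=X_\perp^*H_*X_\perp\zeta-\zeta X_*^*H_*X_*,\quad \mathcal B\zeta=2\Re\,\mathrm{diag}(X_\perp\zeta X_*^*),\quad \mathcal CM=\mathrm{diag}(X_*MX_*^*).$$
The adjoint of $\mathcal B$ is $\mathcal B^*v=2X_\perp^*\mathrm{Diag}(v)X_*$. The Hessian of $E$ on the Grassmann manifold is $\mathcal H=\mathcal A+\frac12\mathcal B^*J\mathcal B$. When $\mathcal H\succ0$, we write $(\zeta,\xi)=\langle\zeta,\mathcal H\xi\rangle$ and $|\zeta|=(\zeta,\zeta)^{1/2}$, and we set
$$\mathcal W=\tfrac12\mathcal H^{-1}\mathcal B^*J\mathcal C,\qquad q(M)=\tfrac12(\mathcal CM)^\top J\,\mathcal CM-|\mathcal WM|^2 .$$
Completing the square gives
$$\langle\zeta,\mathcal A\zeta\rangle+\tfrac12(\mathcal B\zeta-\mathcal CM)^\top J(\mathcal B\zeta-\mathcal CM)=|\zeta-\mathcal WM|^2+q(M).\tag{2.4}$$

**ASSUMPTION 2.1.** *The following conditions hold.*

*(a) $\mathcal H\succ0$.*

*(b) $q(M)>0$ for all $M\in\mathbb S_+\setminus\{0\}$.*

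*(c) $m_{X_*}(Z)>0$ for all $Z\in\mathcal M\setminus\{X_*\}$.*

The assumption does not require $J$ to be semidefinite. The next lemma gives a simple sufficient condition. In it, $\mathcal A\succ0$ means that $X_*$ spans the $p$ lowest eigenvectors of $H_*$ and that there is a spectral gap.

**LEMMA 2.2.** *Suppose that $\mathcal A\succ0$, $J\succeq0$, and $J\mathcal CM\ne0$ for all $M\in\mathbb S_+\setminus\{0\}$. The last two conditions hold if $J\succ0$. Then Assumption 2.1 holds, and $q\ge0$ on $\mathbb S$.*

*Proof.* If $J\succ0$, the last condition follows from $\mathbf 1^\top\mathcal CM=\mathrm{tr}\,M$. Part (a) is clear. Taking $\zeta=\mathcal WM$ in (2.4) shows that $q(M)\ge0$, with equality only if $\mathcal WM=0$ and $J\mathcal CM=0$. This gives (b).

At $X=X_*$, both the trace difference and the last term in (2.1) are nonnegative. If the trace difference vanishes, the gap forces $Z=X_*Q$, so that $d=-\mathcal CM$. If the last term also vanishes, then $M=0$ and $Z=X_*$. ∎

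If $m_{X_*}$ takes a negative value, exact solves fail in a cruder way. For $X$ near $X_*$ and small $\tau$, the optimal value of (2.2) is then at most $-c$, while $E(X)-E(Z)\le E(X)-E(X_*)\to0$. Every global minimizer is therefore rejected. This happens whenever $\rho_*^\top J\rho_*<0$, since $m_{X_*}(-X_*)=4\rho_*^\top J\rho_*$.

**Assumption 2.1 is in force in Sections 3 and 4.** We call $Z$ an *exact solution* if it is a global minimizer of (2.2). When $\nu=2$ and $q\ge0$ on $\mathbb S$, we also give this name to every second-order stationary point of (2.2) with nonpositive objective value.

## 3. The Limit Subproblem.

**3.1. Expansion of the Model.** When $X_*^*X$ is invertible, define the error
$$e(X)=X_\perp^*X(X_*^*X)^{-1}\in\mathcal T.$$
It depends only on the range of $X$. For $e\in\mathcal T$, let
$$X_e=(X_*+X_\perp e)(I+e^*e)^{-1/2},\qquad X_e^\perp=(X_\perp-X_*e^*)(I+ee^*)^{-1/2}.$$
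The matrix $[X_e,X_e^\perp]$ is unitary, and every $X\in\mathcal M$ with error $e$ equals $X_e$ times a unitary matrix. Problem (2.2) is unchanged when $X$ and $Z$ are multiplied on the right by the same unitary matrix. We may therefore always take $X=X_e$.

Since $\rho(X_e)=\rho_*+\mathcal Be+O(|e|^2)$, Taylor expansion gives
$$G_e:=(X_e^\perp)^*H(X_e)X_e=\mathcal He+O(|e|^2),\qquad E(X_e)=E(X_*)+\tfrac12|e|^2+O(|e|^3).\tag{3.1}$$
In particular, $r(X_e)=\|G_e\|$ is comparable to $|e|$.

By the polar decomposition of $X_e^*Z$, each $Z\in\mathcal M$ near $X_e$ can be written as
$$Z=(X_eP+X_e^\perp\zeta)Q,\qquad P=(I-\zeta^*\zeta)^{1/2},\tag{3.2}$$
with $\zeta\in\mathcal T$ and $Q$ unitary. We have
$$\|S\|^2=\|PQ-I\|^2+\|\zeta\|^2,\qquad \|Q-I\|\le2\|S\|.\tag{3.3}$$

**LEMMA 3.1.** *Let $X=X_e$ and $t=\|\zeta\|+\|M\|$. For small $e$ and $S$,*
$$e(Z)=e+\zeta+O((|e|+t)^2),\tag{3.4}$$
$$d=\mathcal B\zeta-\mathcal CM+O(t(|e|+\|S\|)),\tag{3.5}$$
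$$m_X(Z)=\tfrac12|e+\zeta-\mathcal WM|^2-\tfrac12|e|^2+(e,\mathcal WM)+\tfrac12q(M)+O\big((|e|+t)^2(|e|+\|S\|)\big).\tag{3.6}$$

*Proof.* We have $ZQ^*=X_*+X_\perp(e+\zeta)+O((|e|+t)^2)$, which gives (3.4). From $S=X(PQ-I)+X_e^\perp\zeta Q$ we obtain the exact identity
$$d=2\Re\,\mathrm{diag}(X_e^\perp\zeta QX^*)-\mathrm{diag}(XMX^*).$$
Together with (3.3), it gives (3.5).

The two trace terms in (2.1) do not depend on $Q$. Since $P^2=I-\zeta^*\zeta$, they equal
$$\langle G_eP,\zeta\rangle+\tfrac12\big\langle\zeta,\ (X_e^\perp)^*H(X)X_e^\perp\zeta-\zeta X^*H(X)X\big\rangle=(e,\zeta)+\tfrac12\langle\zeta,\mathcal A\zeta\rangle+O(|e|^2t+|e|t^2).$$
Insert (3.5) and $J(X)=J+O(|e|)$ into the last term of (2.1), and apply (2.4). Up to the remainder in (3.6), the result is
$$(e,\zeta)+\tfrac12|\zeta-\mathcal WM|^2+\tfrac12q(M),\tag{3.7}$$
which is a rearrangement of the main part of (3.6). ∎

**LEMMA 3.2.** *If $e$ is small, $Z\in\mathcal M$ and $m_{X_e}(Z)\le0$, then $\|\zeta\|+\|M\|\le C|e|$. In particular, $\|S\|^2\le C|e|$.*

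*Proof.* As $e\to0$, the models $m_{X_e}$ converge to $m_{X_*}$ uniformly on $\mathcal M$. Assumption 2.1(c) and compactness therefore force $Z\to X_*$, uniformly over such $Z$. By Assumption 2.1(b), the last two terms of (3.7) sum to at least $ct^2$. Hence $ct^2\le C|e|t+o(1)(|e|+t)^2$, which implies $t\le C|e|$. ∎

**3.2. Passage to the Limit.** For $M\in\mathbb S_+$, define
$$\psi_{e,\omega}(M)=(e,\mathcal WM)+\tfrac12q(M)+\frac\omega\nu\|\mathcal He\|^{2-\nu/2}(\mathrm{tr}\,M)^{\nu/2}.\tag{3.8}$$

**PROPOSITION 3.3.** *Let $\varepsilon_j=|e_j|\downarrow0$, $e_j/\varepsilon_j\to\bar e$ and $\omega_j\to\omega<\infty$. Let $Z_j$ be an exact solution at $X_{e_j}$ with parameter $\omega_j$. Along a subsequence,*
$$e(Z_j)/\varepsilon_j\to\mathcal W\bar M,$$
*where $\bar M$ minimizes $\psi_{\bar e,\omega}$ over $\mathbb S_+$. Along the same subsequence, the objective values in (2.2), divided by $\varepsilon_j^2$, tend to $-\frac12+\psi_{\bar e,\omega}(\bar M)$.*

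*Proof.* We drop the index $j$. By Lemma 3.2, we may assume that $\zeta/\varepsilon\to\bar\zeta$ and $M/\varepsilon\to\bar M$. By (3.1) and (3.6), the scaled objective values tend to $\Phi(\bar\zeta,\bar M)$, where
$$\Phi(\xi,N)=\tfrac12|\bar e+\xi-\mathcal WN|^2-\tfrac12+\psi_{\bar e,\omega}(N).$$
It suffices to show that $(\bar\zeta,\bar M)$ minimizes $\Phi$ on $\mathcal T\times\mathbb S_+$. For then $\bar e+\bar\zeta=\mathcal W\bar M$, and (3.4) completes the proof.

*Global minimizers.* Fix $(\xi,N)\in\mathcal T\times\mathbb S_+$, and use $\varepsilon\xi$ and $\exp(i(\varepsilon N)^{1/2})$ as the two parameters in (3.2). The resulting feasible point has $S^*S=\varepsilon N+O(\varepsilon^2)$. Its scaled objective value therefore tends to $\Phi(\xi,N)$, and optimality gives $\Phi(\bar\zeta,\bar M)\le\Phi(\xi,N)$.

*Second-order points.* Now $\nu=2$ and $\Phi$ is convex. Put $v=J(X)d$. Then
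$$v/\varepsilon\to\bar v:=J(\mathcal B\bar\zeta-\mathcal C\bar M),\qquad \tau/\varepsilon\to\bar\tau:=\omega\|\mathcal H\bar e\|.$$
Let $V=\bar\tau I-X_*^*\mathrm{Diag}(\bar v)X_*$. By (2.4), the optimality conditions for $\Phi$ are
$$\mathcal H\bar e+\mathcal A\bar\zeta+\tfrac12\mathcal B^*\bar v=0,\qquad V\succeq0,\qquad V\bar M=0.\tag{3.9}$$

The matrix $Y=X_e^\perp-XP^{-1}\zeta^*$ satisfies $Y^*Z=0$. Stationarity therefore gives
$$Y^*\big(H(X)Z+\mathrm{Diag}(v)X+\tau S\big)=0.$$
The three terms are $(\mathcal He+\mathcal A\zeta)Q+O(\varepsilon^2)$, $\frac12\mathcal B^*v+O(\varepsilon^2)$ and $o(\varepsilon)$. Since $Q\to I$, the first condition in (3.9) follows.

The Hermitian part of $X^*S$ is $-M/2=O(\varepsilon)$, and $\zeta=O(\varepsilon)$. Along a further subsequence, we thus have $S/\sqrt\varepsilon\to iX_*R$ with $R\in\mathbb S$ and $R^2=\bar M$. Fix $D\in\mathbb S$ and consider the curve $s\mapsto Z\exp(isD)$. By (2.3), the objective along this curve is
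$$h(s)=\text{const}+\tfrac14d(s)^\top J(X)d(s)-\tfrac\tau2\mathbf 1^\top d(s).$$
Because $\mathrm{diag}(XiDX^*)$ is imaginary,
$$\frac{d'(0)}{\sqrt\varepsilon}=\frac{2\Re\,\mathrm{diag}(SiDX^*)}{\sqrt\varepsilon}\to-\mathcal C(RD+DR),\qquad d''(0)\to-2\,\mathcal C(D^2).$$
Divide $h'(0)=0$ by $\varepsilon^{3/2}$ and $h''(0)\ge0$ by $\varepsilon$. Since $D$ is arbitrary, the limits give $VR+RV=0$ and
$$\mathrm{tr}(VD^2)+\tfrac12\,[\mathcal C(RD+DR)]^\top J\,[\mathcal C(RD+DR)]\ge0\qquad(D\in\mathbb S).\tag{3.10}$$

The matrix $V$ commutes with $R^2$, and hence with the orthogonal projector $\Pi_R$ onto the range of $R$. Therefore $D_0=V\Pi_R$ is Hermitian and anticommutes with $R$. On the range of $R$ it is similar to $-D_0$, so $\mathrm{tr}(VD_0^2)=\mathrm{tr}\,D_0^3=0$. Taking $D=D_0+\beta I$ in (3.10) gives
$$2\beta\,\mathrm{tr}\,D_0^2+O(\beta^2)\ge0$$
for both signs of $\beta$. Hence $D_0=0$ and $V\bar M=0$. Finally, taking $D=zz^*$ with $z\in\ker R$ gives $z^*Vz\ge0$. Thus $V\succeq0$, and (3.9) holds. ∎

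The second part of this proof is in the spirit of the optimality arguments for factorized semidefinite programs [4].

## 4. Convergence Theory.

**4.1. The Threshold for Quadratic Convergence.** Define
$$\omega_c=2\max\{\|\mathcal WM\|:M\in\mathbb S_+,\ \mathrm{tr}\,M=1\}.$$
This constant is positive unless $\mathcal W=0$.

**THEOREM 4.1.** *Let $X$ have a sufficiently small nonzero error, let $r=r(X)$, and let $Z$ be a global minimizer of the subproblem. Fix finite bounds $\omega_+$ and $\tau_+$.*

*(i) If $\nu=2$ and $\omega_-\le\omega\le\omega_+$ for a fixed $\omega_->\omega_c$, then $r(Z)\le Cr^2$.*

*(ii) If $\nu=3$ and $0<\tau\le\tau_+$, then $r(Z)\le Cr^2/\tau^2$.*

*(iii) If $\nu=2$ and $0\le\omega\le\omega_+$, and the term $\frac\gamma2\|X^*Z-I\|^2$ with fixed $\gamma>0$ is added to (2.2), then $r(Z)\le Cr^2$.*

*Proof.* Let $\Gamma\ge0$ be the sum of the penalty terms. Since $m_X(Z)\le0$, Lemma 3.2 applies. Let $Z^N$ be the point (3.2) with $\zeta=-e$ and $Q=I$. Then $Z^N-X=O(r)$ and $X^*Z^N-I=O(r^2)$. In all three cases,
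$$m_X(Z^N)+\Gamma(Z^N)=-\tfrac12|e|^2+O(r^3).$$
At $Z$, we have $(e,\mathcal WM)\ge-\frac{\omega_c}2\|\mathcal He\|\,\|S\|^2$. Comparing the two points by means of (3.1) and (3.6) gives
$$\Gamma(Z)-\tfrac{\omega_c}2r\|S\|^2\le Cr^2(r+\|S\|).\tag{4.1}$$

In case (i), the left side is at least $\frac12(\omega_--\omega_c)r\|S\|^2$, so $\|S\|=O(r)$. In case (ii), either $\|S\|\le r$, or (4.1) gives $\tau\|S\|^3\le Cr\|S\|^2$. In both events $\|S\|=O(r/\tau)$. In case (iii), (3.3) gives $\Gamma(Z)\ge\frac\gamma2\|S\|^2-Cr^2$, and again $\|S\|=O(r)$.

Finally, $\nabla E(Z)=\nabla m_X(Z)+O(\|S\|^2)$, and stationarity gives $(I-ZZ^*)(\nabla m_X+\nabla\Gamma)(Z)=0$. The extra term in (iii) has gradient $\gamma XX^*S$. Its projection is $O(\|S\|^2)$, because $(I-ZZ^*)X=-(I-ZZ^*)S$. Hence
$$r(Z)\le C(\|S\|^2+\tau\|S\|^{\nu-1}),$$
and the three estimates follow. ∎

**THEOREM 4.2.** *Let $\nu=2$ and $0\le\omega_+<\omega_c$. There are a nonempty open cone $\mathcal V\subset\mathcal T$ and a constant $c>0$ with the following property. For all small $e\in\mathcal V$ and all $\omega\in[0,\omega_+]$, every exact solution satisfies $|e(Z)|\ge c|e|$.*

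*Proof.* Let $M_0$ attain the maximum that defines $\omega_c$. Let $e_0$ be the positive multiple of $-\mathcal H^{-1}\mathcal WM_0$ with $|e_0|=1$. Then $(e_0,\mathcal WM_0)=-\frac{\omega_c}2\|\mathcal He_0\|$. Hence
$$(\bar e,\mathcal WM_0)+\tfrac{\omega_+}2\|\mathcal H\bar e\|<0$$
for all $\bar e$ in a compact neighborhood of $e_0$ in the unit sphere. For such $\bar e$ and $\omega\le\omega_+$, the function $\psi_{\bar e,\omega}$ is negative at small positive multiples of $M_0$. Each of its minimizers therefore has $\mathcal W\bar M\ne0$.

Let $\mathcal V$ be the cone generated by the interior of this neighborhood. A sequence in $\mathcal V$ with $e\to0$ and $|e(Z)|/|e|\to0$ would contradict Proposition 3.3. ∎

**4.2. The Exact Linear Rate.** Theorem 4.2 concerns a single step. To decide whether the loss persists, consider the compact set
$$\mathcal D=\{\mathcal WM:M\in\mathbb S_+,\ q(M)=1\},$$
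and define
$$\sigma(e)=\Big(\max_{u\in\mathcal D}-(e,u)\Big)_+,\qquad \kappa=\max_{u\in\mathcal D}|u|.$$
The function $\sigma$ is continuous and positively homogeneous, and $\sigma(e)\le\kappa|e|$. Our main constant is
$$\theta=\max_{u\in\mathcal D}\sigma(u)=\max_{M,N\in\mathbb S_+\setminus\{0\}}\frac{\big(-(\mathcal WM,\mathcal WN)\big)_+}{\sqrt{q(M)\,q(N)}}\ \le\ \kappa^2.\tag{4.2}$$
When $\sigma(e)>0$, let $\mathcal R(e)=\{u\in\mathcal D:-(e,u)=\sigma(e)\}$. We write $e_+=e(Z)$ for the error of an exact solution.

**LEMMA 4.3.** *As $e\to0$, uniformly for bounded $\omega$,*
$$|e_+|\le\kappa\sigma(e)+o(|e|),\qquad \sigma(e_+)\le\theta\sigma(e)+o(|e|).\tag{4.3}$$
*Suppose also that $\omega\to0$ and $e/|e|\to\bar e$. If $\sigma(\bar e)>0$, every limit point of $e_+/|e|$ has the form $\sigma(\bar e)u$ with $u\in\mathcal R(\bar e)$. If $\sigma(\bar e)=0$, the limit is zero.*

*Proof.* Write a minimizer in Proposition 3.3 as $\bar M=aN$, with $a\ge0$ and $q(N)=1$, and put $u=\mathcal WN$. Then $\psi_{\bar e,\omega}(aN)$ equals $a(\bar e,u)+a^2/2$ plus a nonnegative nondecreasing function of $a$. Consequently,
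$$a\le\sigma(\bar e),\qquad -\tfrac12\sigma(\bar e)^2\le\psi_{\bar e,\omega}(\bar M)\le0.\tag{4.4}$$
The limit of $e_+/|e|$ is $au$, so every limit point obeys the bounds in (4.3).

For $\omega=0$, the lower bound in (4.4) is attained. This forces $a=\sigma(\bar e)$, and also $u\in\mathcal R(\bar e)$ when $a>0$. ∎

The unregularized limit iteration is thus a power method over a cone. As for the power method for matrix norms [3], its growth factors are monotone:
$$u\in\mathcal D,\quad \sigma(u)>0,\quad v\in\mathcal R(u)\quad\Longrightarrow\quad\sigma(v)\ge-(v,u)=\sigma(u).\tag{4.5}$$
Equality holds exactly on the set
$$\mathcal P=\{[u,v]\in\mathcal D\times\mathcal D:-(u,v)=\sigma(u)=\sigma(v)>0\}.$$
These pairs are analogous to the critical pairs of two cones studied in [11]. Let $\Theta$ be the set of values of $-(u,v)$ on $\mathcal P$.

**LEMMA 4.4.** *The set $\Theta$ is finite. If $\theta>0$, then $\theta=\max\Theta$.*

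*Proof.* The set $\mathcal P$ is semialgebraic, so it is a finite union of connected smooth manifolds [2, Proposition 2.9.10]. Let $[u(s),v(s)]$ be a smooth curve in $\mathcal P$. For each $s_0$, both $(u(s),v(s_0))$ and $(u(s_0),v(s))$ are minimal at $s=s_0$. The derivative of $(u(s),v(s))$ therefore vanishes, and $(u,v)$ is constant on each manifold. If $\theta>0$, a maximizing pair in (4.2) gives a point of $\mathcal P$. ∎

Finiteness allows the monotonicity (4.5) to survive perturbations that need not be summable.

**LEMMA 4.5.** *Let $b\in(0,\theta)\setminus\Theta$ and $K_b=\{u\in\mathcal D:\sigma(u)\ge b\}$. There are constants $c,\delta>0$ and a closed cone $\mathcal N_b$, whose interior contains $K_b$, such that $\sigma\ge c|\cdot|$ on $\mathcal N_b$ and*
$$e\in\mathcal N_b,\quad 0<|e|\le\delta,\quad \omega\le\delta\quad\Longrightarrow\quad e_+\in\mathcal N_b,\quad \sigma(e_+)>b\,\sigma(e).$$

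*Proof.* Let $\mathcal O$ be the set of all $e$ such that $\sigma(e)>0$ and $\sigma(v)>b$ for every $v\in\mathcal R(e)$. It is an open cone, because $\mathcal D$ is compact and $\sigma$ is continuous. By (4.5) and $b\notin\Theta$, it contains the nonempty compact set $K_b$.

In the unit sphere, choose a compact neighborhood of the normalized set $K_b$ that is contained in $\mathcal O$. Let $\mathcal N_b$ be the closed cone it generates. Compactness gives $\sigma\ge c|\cdot|$ on $\mathcal N_b$.

Suppose that the implication fails for every $\delta$. Lemma 4.3 then gives a sequence of counterexamples with $e/|e|\to\bar e\in\mathcal N_b$ and $e_+/|e|\to\sigma(\bar e)v$, where $v\in\mathcal R(\bar e)$. Since $\bar e\in\mathcal O$, we have $\sigma(v)>b$. Thus $v\in K_b\subset\operatorname{int}\mathcal N_b$ and $\sigma(e_+)/\sigma(e)\to\sigma(v)>b$, a contradiction. ∎

**THEOREM 4.6.** *Let $\nu\in\{2,3\}$ and $0\le\omega_k\le\omega_+<\infty$. Let $X_{k+1}$ be any exact solution at $X_k$ with parameter $\omega_k$, and put $e_k=e(X_k)$.*

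*(i) If $\theta<1$ and $e_0$ is small, then $e_k\to0$ and $\limsup|e_k|^{1/k}\le\theta$. If $\theta=0$, then in addition $|e_{k+2}|=o(|e_k|)$.*

*(ii) For each $b\in(0,\theta)$, there are $c,\delta>0$ and a nonempty open cone $\mathcal V$ such that*
$$|e_k|\ge c\,b^k|e_0|$$
*whenever $e_0\in\mathcal V$ and $|e_j|,\omega_j\le\delta$ for all $j<k$. In particular, if $\theta>1$, the ground state is unstable for all sufficiently weak regularizations.*

*(iii) Suppose that $\omega_k\to0$ and $0\ne e_k\to0$. Then either $|e_{k+2}|/|e_k|\to0$, or there is a $\beta\in\Theta$ such that*
$$\sigma(e_{k+1})/\sigma(e_k)\to\beta\qquad\text{and}\qquad|e_k|^{1/k}\to\beta.$$

*Consequently, if $0<\theta<1$ and the $\omega_k$ are sufficiently small and tend to zero, then $|e_k|^{1/k}\to\theta$ for all small $e_0$ in a nonempty open cone.*

*Proof.* (i) For $\epsilon>0$, let $N_\epsilon(e)=\sigma(e)+\epsilon|e|$. By (4.3),
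$$N_\epsilon(e_+)\le(\theta+\epsilon\kappa+o(1))\,N_\epsilon(e).$$
One sufficiently small $\epsilon$ gives stability and convergence, and letting $\epsilon\downarrow0$ gives the rate. If $\theta=0$, apply (4.3) twice.

(ii) By Lemma 4.4, we may increase $b$ slightly so that $b\notin\Theta$. Take $\mathcal V=\operatorname{int}\mathcal N_b$. Lemma 4.5 gives
$$\kappa|e_k|\ge\sigma(e_k)\ge b^k\sigma(e_0)\ge cb^k|e_0|.$$
If $\theta>1$, choose $b>1$. The iterates must then leave the ball $|e|\le\delta$.

(iii) Suppose that $|e_{k+2}|\ge c|e_k|$ along a subsequence. By (4.3), $\sigma(e_{k+1})/|e_k|$ is bounded away from zero for large $k$ in this subsequence. By Lemma 4.3, a further subsequence of $e_{k+1}/|e_k|$ converges to a positive multiple of some $u\in\mathcal D$ with $\sigma(u)>0$.

Choose $b\in(0,\sigma(u))\setminus\Theta$. Since $u\in\operatorname{int}\mathcal N_b$, arbitrarily late iterates lie in $\mathcal N_b$. By Lemma 4.5, all sufficiently late iterates do. Hence $\sigma(e_k)$ is eventually comparable to $|e_k|$, and the ratios $\beta_k=\sigma(e_{k+1})/\sigma(e_k)$ are eventually bounded and larger than $b$.

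Let $\beta=\limsup\beta_k$. By Lemma 4.3, there is a subsequence along which $e_{k+1}/\sigma(e_k)\to v\in\mathcal D$ with $\sigma(v)=\beta$. Repeating the preceding argument with $v$ and any $b\in(0,\beta)\setminus\Theta$ shows that $\liminf\beta_k\ge\beta$. Thus $\beta_k\to\beta$, and so $|e_k|^{1/k}\to\beta$.

Along a further subsequence, $e_{k+2}/\sigma(e_{k+1})\to w\in\mathcal R(v)$ with $\sigma(w)=\beta$. Therefore $[v,w]\in\mathcal P$ and $\beta\in\Theta$.

For the final statement, choose $b$ in (ii) larger than every element of $\Theta\setminus\{\theta\}$, and combine the three parts. ∎

For $\nu=3$, Theorems 4.1(ii) and 4.6(ii) identify $\tau\asymp\sqrt r$ as the critical scale when $\theta>0$. For $\nu=2$, the critical scale is $\tau\asymp r$, which is the one used in [12]. The next result shows that the adaptive rule need not escape from the linear regime.

**COROLLARY 4.7.** *If $\kappa<1$, then $\varrho\ge1-\kappa^2-o(1)$ for exact solutions as $e\to0$, uniformly for bounded $\omega$.*

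*Proof.* Let $f=\mathcal W\bar M$ be as in Proposition 3.3. By (4.4), $|f|\le\kappa^2$ and $-2\psi_{\bar e,\omega}(\bar M)\in[0,\kappa^2]$. By (3.1), every limit point of $\varrho$ is of the form
$$\frac{1-|f|^2}{1-2\psi_{\bar e,\omega}(\bar M)}\ge\frac{1-\kappa^4}{1+\kappa^2}=1-\kappa^2.\qquad∎$$

Consider the adaptive method with $\nu=2$ and exact solutions as trial points, started near the ground state. If $\kappa^2<1-\eta_1$, it accepts every step for as long as $\omega_k\le\omega_0$, so it is never forced to increase $\omega_k$. If $\kappa^2<1-\eta_2$, it is never allowed to do so. In that case, Theorem 4.6 applies to every admissible update of $\omega_k$.

**4.3. The Size of $\theta$.** When $\mathcal A\succ0$ and $J\succeq0$, let $\lambda$ be the largest eigenvalue of $\frac12\mathcal A^{-1}\mathcal B^*J\mathcal B$. This is the local convergence factor of plain SCF; see [5].

**PROPOSITION 4.8.**

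*(i) If $p=1$, then $\theta=0$.*

*(ii) If $\mathcal W\ne0$ and $J\rho_*$ is a multiple of $\mathbf 1$, then $\theta>0$.*

*(iii) Under the hypotheses of Lemma 2.2, $\theta\le\kappa^2\le\lambda$. If the entries of $J$ are also nonnegative, then $\theta<1$.*

*Proof.* (i) The set $\mathcal D$ is a single point.

(ii) Since $\mathcal CI=\rho_*$ and $\mathcal B^*\mathbf 1=0$, we have $\mathcal WI=0$. Choose $N\in\mathbb S$ with $\mathcal WN\ne0$. For large $s$, the matrices $sI\pm N$ are positive definite and have opposite nonzero images under $\mathcal W$.

(iii) Let $\zeta=\mathcal WM$ and $y=\mathcal CM-\mathcal B\zeta$. Put $\alpha=\langle\zeta,\mathcal A\zeta\rangle$ and $\beta=\frac12y^\top Jy$. Then $q(M)=\alpha+\beta$ by (2.4), and $\mathcal A\zeta=\frac12\mathcal B^*Jy$. The Cauchy-Schwarz inequality gives
$$\alpha=\tfrac12(\mathcal B\zeta)^\top Jy\le\sqrt{\lambda\alpha\beta},$$
so $\alpha\le\lambda\beta$. Hence $|\zeta|^2\le(1+\lambda)\alpha\le\lambda q(M)$.

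Now let $J$ have nonnegative entries. Let $M,N\in\mathbb S_+$ satisfy $q(M)=q(N)=1$, and let $q(\cdot,\cdot)$ be the bilinear form of $q$. The vectors $\mathcal CM$ and $\mathcal CN$ are nonnegative, so
$$-(\mathcal WM,\mathcal WN)=q(M,N)-\tfrac12(\mathcal CM)^\top J\mathcal CN\le q(M,N)\le1.$$
Equality throughout would give $q(M-N)=0$. By the proof of Lemma 2.2, we would then have $\mathcal WM=\mathcal WN$, which makes the left side nonpositive. Compactness now gives $\theta<1$. ∎

Part (ii) applies in any dimension to a translation-invariant ground state on a periodic grid, provided that Assumption 2.1 holds and $\mathcal W\ne0$.

## 5. An Exactly Solvable Example.

Take $n=3$ and $p=2$, with parameters $\mu,\Delta>0$. Let $\Pi=I-\frac13\mathbf 1\mathbf 1^\top$, so that $L=3\Pi$ is the periodic three-point Laplacian. Set
$$H_0=\tfrac12L+\tfrac13(\Delta+\tfrac32)\mathbf 1\mathbf 1^\top,\qquad \epsilon_{xc}(\rho)_j=\tfrac\mu2\rho_j^2.$$
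This energy has the form [12, (2.1)], with one nonlocal projector and a convex model for the local term.

Let $X_*$ be a real orthonormal basis of $\mathbf 1^\perp$, and let $X_\perp=\mathbf 1/\sqrt3$. Then
$$\rho_*=\tfrac23\mathbf 1,\qquad H_*=H_0+\tfrac23\mu I,\qquad \mathcal A=\Delta\,\mathrm{Id},\qquad J=\tfrac13\Pi+\mu I\succ0.$$
Since $E$ is convex in $XX^*$, the point $X_*$ is a ground state, and Lemma 2.2 applies. Put $U=\mu+\frac13$.

**THEOREM 5.1.** *In this example,*
$$\lambda=\frac{2U}{3\Delta},\qquad \theta=\kappa^2=\frac{\lambda}{1+2(1+\lambda)\mu/U},\qquad \omega_c=\frac{\lambda}{\sqrt2\,(1+\lambda)}.$$
*Let $\nu=2$ and $\theta<1$. Suppose that $\omega_k\le\omega_+<\omega_c$ and $\omega_k\to\omega$, and fix $a\in(\omega_+/\omega_c,1)$. For every sufficiently small $e_0\neq0$ with $\|\mathcal H\,\Re e_0\|\ge a\|\mathcal He_0\|$, every sequence of exact solutions satisfies*
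$$\lim_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=\theta\Big(1-\frac{\omega}{\omega_c}\Big)>0.$$

*Proof.* Identify $\zeta\in\mathbb C^{1\times2}$ with $X_*\zeta^\top$. Then $\mathcal B\zeta=\frac2{\sqrt3}\Re\zeta$. This gives the value of $\lambda$. It also shows that $\mathcal H$ multiplies real parts by $\Delta(1+\lambda)$ and imaginary parts by $\Delta$.

The real unit vectors in $\mathbf 1^\perp$ have entries $\phi_j=\sqrt{2/3}\cos(s+2\pi j/3)$, and
$$\phi_j^2=\tfrac13+\tfrac13\cos(2s+4\pi j/3).$$
The vector $\mathcal CM$ depends only on $\Re M$. As $M$ ranges over $\mathbb S_+$, it therefore ranges over
$$\mathcal CM=\tfrac t3\mathbf 1+y,\qquad y\perp\mathbf 1,\quad t=\mathrm{tr}\,M\ge\sqrt6\,\|y\|.$$
Substitution gives
$$\mathcal WM=\frac{\sqrt3\,\lambda}{2(1+\lambda)}\,y,\qquad |\mathcal WM|^2=\frac{U\lambda\|y\|^2}{2(1+\lambda)},\qquad q(M)=\frac{U\|y\|^2}{2(1+\lambda)}+\frac{\mu t^2}6 .$$
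Thus $\mathcal D$ is a real disk centered at zero, and the formulas for $\theta$, $\kappa$ and $\omega_c$ follow.

Suppose that $\Re\bar e\ne0$. In (3.8), it is optimal to take $t=\sqrt6\|y\|$ and to direct $y$ opposite to $\Re\bar e$. Minimizing the remaining quadratic in $\|y\|$ gives
$$\mathcal W\bar M=-\theta\left(1-\frac{\omega}{\omega_c}\,\frac{\|\mathcal H\bar e\|}{\|\mathcal H\,\Re\bar e\|}\right)_+\Re\bar e.\tag{5.1}$$
On the cone $\|\mathcal H\,\Re\bar e\|\ge a\|\mathcal H\bar e\|$, this vector is real and nonzero for all $\omega\le\omega_+$. By Proposition 3.3, the cone is invariant near zero. Theorem 4.6(i) gives $e_k\to0$, and Proposition 3.3 then gives $\Im e_k/|e_k|\to0$. The limit follows from (5.1). ∎

As $\mu$ and $\Delta$ vary, $\theta$ takes every positive value. For fixed $\lambda$, it tends to $\lambda$ as $\mu\downarrow0$. The bound $\theta\le\lambda$ is therefore sharp: the worst-case rate with the exact Hessian can be arbitrarily close to that of plain SCF. When $\theta<1$, the constant $\omega_c$ separates quadratic from linear convergence of entire runs.

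For a concrete case, take $\mu=\frac13$ and $\Delta=4$. Then
$$\theta=\kappa^2=\tfrac1{19},\qquad \omega_c=\tfrac1{10\sqrt2}.$$
Run the adaptive method of [12] with $\nu=2$, $\eta_2=0.9$ and global minimizers as trial points. Start with $\omega_0<\omega_c$ from any real $X_0$ whose error is sufficiently small and nonzero. By Corollary 4.7, every step is very successful, so the sequence $\omega_k$ is nonincreasing. By Theorem 5.1, convergence is linear *for every admissible parameter update*. If $\omega_k$ is reduced by a fixed factor at each step, the rate is exactly $1/19$.

## 6. Conclusions.

Exact solution of the exact-Hessian subproblem does not in general give a Newton method for the KS energy. Under Assumption 2.1, the local behavior is governed by a problem over the positive semidefinite cone. That problem yields the threshold $\omega_c$ for quadratic convergence and the worst-case rate $\theta$ under weak regularization. Quadratic convergence is secured by keeping $\tau/r$ in a compact interval above $\omega_c$, by keeping a cubic weight in a compact subset of $(0,\infty)$, or by penalizing $X^*Z-I$. The last two options require no knowledge of $\omega_c$.

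Our results concern complex orbitals, as in [12]. Indefinite exchange-correlation kernels are covered only when Assumption 2.1 holds. We have not analyzed inner solvers that stop at approximate first-order points, and it would be useful to know how many inner iterations they can take before the effect appears.

## REFERENCES

[1] R. Altmann, D. Peterseim, and T. Stykel, *Riemannian Newton methods for energy minimization problems of Kohn-Sham type*, arXiv:2307.13820.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] D. W. Boyd, *The power method for $\ell^p$ norms*, Linear Algebra Appl., 9 (1974), pp. 95–101.

[4] S. Burer and R. D. C. Monteiro, *Local minima and convergence in low-rank semidefinite programming*, Math. Program., 103 (2005), pp. 427–444.

[5] E. Cancès, G. Kemlin, and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243–274.

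[6] X. Dai, L. Zhang, and A. Zhou, *Practical Newton methods for electronic structure calculations*, arXiv:2001.09285.

[7] J. Hu, B. Jiang, L. Lin, Z. Wen, and Y. Yuan, *Structured quasi-Newton methods for optimization with orthogonality constraints*, arXiv:1809.00452.

[8] J. Hu, A. Milzarek, Z. Wen, and Y. Yuan, *Adaptive regularized Newton method for Riemannian optimization*, arXiv:1708.02016.

[9] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096.

[10] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404.

[11] A. Seeger and D. Sossa, *Critical angles between two convex cones I. General theory*, TOP, 24 (2016), pp. 44–65.

[12] Z. Wen, A. Milzarek, M. Ulbrich, and H. Zhang, *Adaptive regularized self-consistent field iteration with exact Hessian for electronic structure calculation*, SIAM J. Sci. Comput., 35 (2013), pp. A1299–A1324.

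[13] X. Wu, Z. Wen, and W. Bao, *A regularized Newton method for computing ground states of Bose-Einstein condensates*, arXiv:1504.02891.

[14] M.-C. Yue, Z. Zhou, and A. M.-C. So, *On the quadratic convergence of the cubic regularization method under a local error bound condition*, SIAM J. Optim., 29 (2019), pp. 904–932.
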